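# Nearly Matching Deterministic, Randomized, and Quantum Bounds on the Resolvent Complexity of Strongly Positive Linear Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a strongly positive bounded linear operator on a real separable Hilbert space, not necessarily self-adjoint. We ask how many evaluations of the resolvent of an unknown maximal monotone operator $M$ are needed to solve $0\in Ax+Mx$, when $A$ is known and all other work is free. We attach to $A$ an index $n$ and a number $\Delta\le n\log\kappa$, where $\kappa$ is the ratio of $\|A\|$ to its positivity constant. A deterministic algorithm reduces an error bound in the energy norm by a factor $\varepsilon\le 10^{-4}$ with $O(n\log(1/\varepsilon)+\Delta)$ evaluations. Our main result is a converse for each individual $A$ whose index exceeds an absolute constant. No randomized algorithm improves this bound by more than a factor $O(\log^2n)$ and an additive term $O(\log\kappa)$, even when the resolvents are metric projections. If $\varepsilon\ge e^{-n}$, the same holds for quantum algorithms, with $\log^3n$ and $\log^2\kappa$. The proof hides the solution behind the determinant of a random orthogonal matrix.

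## 1. Introduction

Let $H$ be a real separable Hilbert space. Let $A$ be a bounded linear operator on $H$ with $\mu:=\inf_{\|x\|=1}\langle Ax,x\rangle>0$, and let $M:H\to2^H$ be maximal monotone. We study the problem

$$\text{Find } x^*\in H\text{ such that } 0\in Ax^*+Mx^*, \tag{1.1}$$

which has exactly one solution. The operator $M$ is accessible only through its resolvents $J_{M,\lambda}=(I+\lambda M)^{-1}$, $\lambda>0$.

If $M$ is the normal cone of a nonempty closed convex set $\Omega$, then $J_{M,\lambda}$ is the metric projection $P_\Omega$, and (1.1) is the variational inequality

$$x^*\in\Omega,\qquad \langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in\Omega. \tag{1.2}$$

Another special case is the mixed equilibrium problem

$$x^*\in C,\qquad\Theta(x^*,y)+\varphi(y)-\varphi(x^*)+\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C, \tag{1.3}$$

since under the usual hypotheses the equilibrium resolvents are those of a maximal monotone operator [2].

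Liou [1] proved strong convergence of a resolvent iteration for (1.2), where $\Omega$ is the common solution set of a mixed equilibrium problem and a variational inclusion. In that work $A$ is explicit and the constraints are reached through resolvents, but the estimates use only $\mu$ and $\|A\|$. This raises the question of how many resolvents a *given* $A$ requires.

For Douglas–Rachford splitting the classical bound is $O((\mu\beta)^{-1/2})$ resolvents per digit, where $\beta$ is the constant of inverse strong monotonicity of $A$ [3, 4]. In $\mathbb R^D$, cutting planes built from resolvents need about $D$ per digit [5]. For linear equations, conjugate gradients profit from the whole spectrum [6], and Dereziński, Epperly, and Meyer [7] proved corresponding lower bounds. Karmarkar, O'Carroll, and Sidford [8] obtained Schatten-norm bounds for composite games. They count matrix-vector products and solve the composite subproblems exactly.

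The standard lower bounds [9] concern the worst operator in a class. Their versions for randomized proximal methods [10] and for quantum methods [11] use a dimension that grows faster than the number of calls. A given $A$ need not have that many badly conditioned directions. Lower bounds proportional to the dimension are known for an unknown matrix: for randomized algorithms over $\mathbb R$ [12], and for quantum algorithms over finite fields [13].

To state our answer, put $|x|=\langle Ax,x\rangle^{1/2}$ and $\kappa=\|A\|/\mu$. For $j\ge1$ define

$$\mu_j=\sup_{\operatorname{codim}V<j}\ \inf_{0\ne x\in V}\frac{|x|^2}{\|x\|^2},\qquad \beta_j=\sup_{\operatorname{codim}V<j}\ \inf_{0\ne x\in V}\frac{|x|^2}{\|Ax\|^2},\qquad \chi_j=\sqrt{\mu_j\beta_j},$$

where $V$ runs over closed subspaces and $\inf\emptyset=\infty$. These sequences are nondecreasing, with $\mu_1=\mu$, $\beta_1=\beta$, and $\chi_1\ge1/\kappa$. Set

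$$n=\min\{j:\ j\chi_j\ge1\},\qquad \Delta=\sum_{j<n}\log_+\frac1{n\chi_j}\ \le\ n\log\kappa. \tag{1.4}$$

For a symmetric matrix, $n$ is the first $j$ for which the $j$th largest eigenvalue is at most $j^2$ times the $j$th smallest.

In this paper we show that $O(n\log(1/\varepsilon)+\Delta)$ resolvents suffice to reduce the error bound by a factor $\varepsilon\le1/2$. We then prove nearly matching lower bounds for randomized and quantum algorithms. They hold for $\varepsilon\le10^{-4}$ and every $A$ whose index $n$ exceeds an absolute constant; in the quantum case they nearly match for $\varepsilon\ge e^{-n}$. Corollary 3.4 lists the logarithmic gaps that remain.

The lower bounds hold already for (1.2). They therefore apply to the problem of [1], which reduces to (1.2) with $\Omega=C$ when its other data vanish. The upper bound needs the resolvent of $M$ itself, so it does not cover an intersection $\Omega$ known only through its parts. Throughout, we count resolvent evaluations and not arithmetic operations.

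## 2. Preliminaries

An algorithm knows $A$. It receives $y_0\in H$ and $r>0$, with the promise that $|x^*-y_0|\le r$. It makes at most $N$ *calls* $(\lambda,z)\mapsto J_{M,\lambda}z$. With probability at least $2/3$, it must return a point $y$ with $|y-x^*|\le\varepsilon r$. A randomized algorithm is a deterministic one with a random seed. All maps defining an algorithm are Borel.

A *quantum algorithm* may also have a seed. Its state is a unit vector that is a finite linear combination of orthonormal vectors labelled by configurations $(\lambda,z,a,w)$, where $a\in H$ and $w$ is a workspace. A call replaces $a$ by $a+J_{M,\lambda}z$ in every configuration. The algorithm starts from a basis vector. Before and after each call it applies a linear isometry, independent of $M$, that maps each basis vector to a combination of at most $B$ basis vectors. The finite bound $B$ is arbitrary. Finally the configuration is measured, and the output is a function of it.

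This model contains the exact randomized algorithms. It also simulates a call to the usual finite-precision quantum oracle with two calls. We write

$$N_{\rm qu}(A,\varepsilon)\le N_{\rm ran}(A,\varepsilon)\le N_{\rm det}(A,\varepsilon)$$

for the least $N$ that works for all $y_0,r,M$ in the three models. The letters $c,c'$ denote positive absolute constants, which may change from line to line.

**Lemma 2.1** (see [14, Lemma 5.12]). *For a log-concave probability density on a Euclidean space, every closed half-space containing the centroid has mass at least $1/e$.*

**Lemma 2.2** (see [15, 16]). *Let $\mathcal G$ be a centered Gaussian measure on a Euclidean space, $Z$ a symmetric convex set, and $S$ a symmetric slab. Then $\mathcal G(Z\cap S)\ge\mathcal G(Z)\mathcal G(S)$.*

**Lemma 2.3** (see [17, Sections 3.1–3.2]). *Let $d\ge4$ be even, and let $O$ be a Haar orthogonal $d\times d$ matrix conditioned on its determinant. For every Borel set $S\subset(0,\pi)$, the expected number of eigenvalues $e^{i\theta}$ with $\theta\in S$ is at most $d\operatorname{Leb}(S)/\pi$. Almost surely, $1$ and $-1$ are simple eigenvalues if $\det O=-1$, and are not eigenvalues if $\det O=1$.*

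In the next two lemmas, $d\ge4$ is even and $O=\operatorname{diag}(O^1,\dots,O^K)$ has independent Haar orthogonal $d\times d$ blocks. A *product* is an evaluation of $Ou$ or $O^{\mathsf T}u$. A random variable is *blind* if it is independent of $(\det O^1,\dots,\det O^K)$. The passage from classical to quantum algorithms below is the expansion used in [18, 19].

**Lemma 2.4.**

1. *The output of a randomized algorithm that uses fewer than $d$ products is blind.*
2. *Suppose that each answer of an oracle can be computed deterministically with at most $p$ products. Run a quantum algorithm with $T$ calls to this oracle, and process the measured configuration classically with $p'$ further products. If $2pT+p'<d$, the result is blind.*

*Proof.* (1) Fix the seed. We claim that, given the first $t$ products, the blocks are independent and each has the law of $O'G$. Here $G$ is Haar distributed on the orthogonal maps fixing pointwise a subspace $U$ with $\dim U\le t$, and $O'$ and $U$ are determined by the transcript.

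Indeed, a further product of either kind reveals, in each block, at most one relation $Gv=v'$ with $v,v'\in U^\perp$. By invariance of Haar measure, $G$ is then uniform on a coset of the group fixing $U+\mathbb Rv$. This proves the claim. While $t<d$, the group contains a reflection, so the determinants remain independent uniform signs.

(2) Expand the final state as a sum over the finitely many sequences $\pi$ of branches taken by the isometries. The amplitude $\alpha_\pi$ and the final configuration $f_\pi$ can be computed classically with $T$ calls. The probability that the result lies in a Borel set $S$ is

$$\sum_{\pi,\pi'}\alpha_\pi\overline{\alpha_{\pi'}}\ \mathbf 1\{f_\pi=f_{\pi'},\text{ and processing } f_\pi\text{ gives a result in }S\}.$$

Each term is bounded and can be computed with $2pT+p'$ products. By (1), its conditional expectation given the determinants is constant. ∎

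**Lemma 2.5.** *Let $0<\delta\le1/(2\cdot10^5d)$, and put $W=1/(1000\,\delta\sqrt d)$, so that $W\ge200\sqrt d$. Let $b\in\mathbb R^{Kd}$ have a fixed unit vector in each block, and put*

$$\xi=(I-(1-\delta)O)^{-1}b.$$

*If $\hat\xi$ is blind, then $\mathbb P(\|\hat\xi-\xi\|\le2W)\le2e^{-K/12}$. If $K=1$, this probability is at most $0.54$, and $\mathbb P(\|\xi\|\le2\cdot10^4W)\ge0.96$.*

*Proof.* Consider one block and condition on its determinant. Write $\xi=b_0/\delta+\xi'$, where $b_0$ is the component of $b$ fixed by $O$ and $\xi'\perp b_0$.

Put $\alpha=1/(100d)$. By Lemma 2.3, an eigenangle lies in $(0,\alpha)$ with probability less than $0.01$. We have $|1-(1-\delta)e^{i\theta}|^2\ge4(1-\delta)\theta^2/\pi^2$. By conjugation invariance, the expected contribution to $\|\xi'\|^2$ of the eigenvalues $e^{\pm i\theta}$ with $\alpha\le\theta<\pi$ is therefore at most

$$\frac2d\int_\alpha^\pi\frac{\pi^2}{4(1-\delta)\theta^2}\cdot\frac d\pi\,d\theta\le200d.$$

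The eigenvalue $-1$ contributes at most $1$. By Markov's inequality, $\|\xi'\|\le200\sqrt d\le W$ with probability at least $0.98$.

If the determinant is $1$, then $b_0=0$. If it is $-1$, then $\|b_0\|$ is distributed as the absolute value of a coordinate of a uniform unit vector. Such a coordinate has variance $1/d$ and density at most $\sqrt{d/(2\pi)}$. Thus $0.01\le\sqrt d\,\|b_0\|\le10$ with probability at least $0.98$.

Consequently, with probability at least $0.96$ the block is *typical*, meaning that

$$\|\xi\|\le W\ \text{ if its determinant is }1,\qquad 10W\le\|\xi\|\le2\cdot10^4W\ \text{ if it is }-1.$$

Now guess that a block has determinant $-1$ exactly when the corresponding block of $\hat\xi$ has norm greater than $5W$. If $\|\hat\xi-\xi\|\le2W$, the guess is right in every typical block. By blindness, the number of right guesses is binomial with parameters $K$ and $1/2$.

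For $K=1$ this gives the bound $0.5+0.04$. In general, $\|\hat\xi-\xi\|\le2W$ forces either at least $3K/4$ right guesses or more than $K/4$ atypical blocks. By Hoeffding's inequality, each of these events has probability at most $e^{-K/12}$. ∎

## 3. Main Results

We first fix the parameters, state the algorithm, and bound its cost. We then prove the lower bounds.

Let $[x,y]=\frac12(\langle Ax,y\rangle+\langle Ay,x\rangle)$ be the inner product of the norm $|\cdot|$. Let $j_0<n$ be the number of indices $j$ with $n\chi_j<1$, and put $\mu_0=\beta_0=0$. Choose positive numbers

$$\bar\mu\in[\mu_{j_0},\mu_{j_0+1}],\qquad \bar\beta\in[\beta_{j_0},\beta_{j_0+1}],\qquad n^2\bar\mu\bar\beta=1,$$

and set $\lambda=(\bar\beta/\bar\mu)^{1/2}$.

Represent the forms $\bar\mu\|h\|^2-|h|^2$ and $\bar\beta\|Ah\|^2-|h|^2$ by operators that are self-adjoint for $[\cdot,\cdot]$. Let $\Gamma_1,\Gamma_2$ be their positive parts. By the min-max principle, these have rank at most $j_0$, and

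$$\det(I+\Gamma_1)=\prod_{j\le j_0}\frac{\bar\mu}{\mu_j},\qquad \det(I+\Gamma_2)=\prod_{j\le j_0}\frac{\bar\beta}{\beta_j}.$$

Put $\Gamma=\Gamma_1+\Gamma_2$ and $\|h\|_*^2=|h|^2+[\Gamma h,h]$. Using $\det(I+\Gamma)\le\det(I+\Gamma_1)\det(I+\Gamma_2)$, we get

$$\det(I+\Gamma)\le e^{2\Delta},\qquad \frac{\|h\|^2}\lambda+\lambda\|Ah\|^2=n\left(\bar\mu\|h\|^2+\bar\beta\|Ah\|^2\right)\le2n\|h\|_*^2. \tag{3.1}$$

Let $\nu=2n$ and $V=\operatorname{ran}\Gamma$, so that $v:=\dim V\le\nu$. The decomposition $H=V\oplus\ker\Gamma$ is orthogonal for both $|\cdot|$ and $\|\cdot\|_*$, and the two norms agree on $\ker\Gamma$. Let $P$ and $Q$ be the projections onto the two summands. Volumes and Gaussian measures refer to $\|\cdot\|_*$.

The algorithm combines centroid cuts [9], a log-concave prior as in [20], and averaging weights in the manner of accuracy certificates [21].

**Algorithm 3.1.** Start with $\bar y=y_0$, $\rho=r$, and $X=\{z:|z-\bar y|\le\rho\}$. Repeat the following sweep until $\rho\le\varepsilon r$, and then return $\bar y$.

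1. Let $U\subset V$ be the $\rho$-neighborhood of $PX$ for $\|\cdot\|_*$. Form the product of Lebesgue measure on $U$ with the Gaussian measure on $\ker\Gamma$ that has center $Q\bar y$ and variance $\sigma^2=\rho^2/(64\nu)$ in each direction.

2. For $i=1,\dots,100\nu$, let $y_i$ be the centroid of the current measure, and compute
$$u_i=y_i-J_{M,\lambda}(y_i-\lambda Ay_i).$$
If $u_i=0$, return $y_i$. Otherwise put
$$\ell_i(h)=-\frac{\langle u_i,h+\lambda Ah\rangle}{2\sqrt\lambda\,\|u_i\|},$$
and restrict the measure to the half-space $\{z:\ell_i(z-y_i)\ge0\}$.

3. (a) If $\max_{z\in X}\min_i\ell_i(z-y_i)\le\rho/2$, take the convex weights $(\theta_i)$ of least Euclidean norm such that $\sum_i\theta_i\ell_i(z-y_i)\le\rho/2$ on $X$. Replace $\bar y$ by $\sum_i\theta_iy_i$, halve $\rho$, and intersect $X$ with the new ball $\{z:|z-\bar y|\le\rho\}$.

   (b) Otherwise, intersect $X$ with the $100\nu$ half-spaces.

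The weights in (a) exist by the minimax theorem. Only finite-dimensional Gaussian measures are needed, because every set that is measured depends on $Qz$ through finitely many linear functionals. Adding further directions does not change the mass, and in those directions the centroid agrees with $Q\bar y$.

**Theorem 3.2.** *Let $M$ be maximal monotone, $|x^*-y_0|\le r$, and $0<\varepsilon<1$. Algorithm 3.1 returns a point $y$ with $|y-x^*|\le\varepsilon r$ after at most*

$$310\,n\lceil\log_2(1/\varepsilon)\rceil+20\Delta$$

*calls.*

*Proof.* Let $\mathcal N$ be the largest number of points of $PX$ whose mutual $\|\cdot\|_*$-distances are at least $\rho$. The proof has three steps:

(1) $x^*\in X$ at all times;

(2) a sweep of type (b) multiplies $\mathcal N$ by at most $e^{-5\nu}$;

(3) the number of calls is as stated.

*Proof of (1).* We have $u_i/\lambda-Ay_i\in M(y_i-u_i)$, so $u_i=0$ implies $y_i=x^*$. Otherwise put $h=x^*-y_i$. Monotonicity of $M$ gives $\langle Ah+u_i/\lambda,h+u_i\rangle\le0$, and hence

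$$-\langle u_i,h+\lambda Ah\rangle\ge\lambda|h|^2+\|u_i\|^2\ge2\sqrt\lambda\,|h|\,\|u_i\|.$$

Together with (3.1), this shows that

$$\ell_i(x^*-y_i)\ge|x^*-y_i|,\qquad \ell_i(z)^2\le n\|z\|_*^2\quad\forall z\in H. \tag{3.2}$$

Thus the cuts retain $x^*$. In case (a), we also have $|x^*-\sum_i\theta_iy_i|\le\sum_i\theta_i\ell_i(x^*-y_i)\le\rho/2$.

*Proof of (2).* The set $U$ is covered by $\mathcal N$ balls of radius $2\rho$. Comparison with the integral of $\exp(-\nu\|h\|_*^2/(8\rho^2))$ bounds the volume of each by $(2\pi\sigma^2)^{v/2}16^\nu e^{\nu/2}$. By Lemma 2.1, the mass left after the sweep is at most

$$\mathcal N\,(2\pi\sigma^2)^{v/2}\,16^\nu e^{\nu/2}(1-1/e)^{100\nu}. \tag{3.3}$$

In case (b) there is $z'\in X$ with $\ell_i(z'-y_i)>\rho/2$ for all $i$. Take points $z_1,\dots,z_{\mathcal N'}$ of the new set $X$ whose images under $P$ are $\rho$-separated. Put $w_j=(z_j+z')/2$ and

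$$Z=\{h:\ \|Ph\|_*<\rho/4,\ \ -\rho/4\le\ell_i(h)\le\rho/4\ \ \forall i\}.$$

The sets $w_j+Z$ are disjoint, satisfy all the cuts, and are mapped into $U$ by $P$.

The set $Z$ is symmetric, and $\|Q(w_j-\bar y)\|_*\le\rho$. Averaging the density over $h$ and $-h$ shows that the mass of $w_j+Z$ is at least

$$e^{-\rho^2/(2\sigma^2)}(2\pi\sigma^2)^{v/2}\,\mathcal G(Z),$$

where $\mathcal G$ is the centered Gaussian measure with variance $\sigma^2$ in all directions. By Markov's inequality, $\mathcal G(\|Ph\|_*<\rho/4)\ge3/4$. By (3.2), each $\ell_i$ has standard deviation at most $\rho/8$. Lemma 2.2 therefore gives $\mathcal G(Z)\ge\frac34(0.95)^{100\nu}$. Comparing with (3.3), we obtain

$$\frac{\mathcal N'}{\mathcal N}\le\frac43\,16^\nu e^{32.5\nu}\left(\frac{1-1/e}{0.95}\right)^{100\nu}\le e^{-5\nu}.$$

*Proof of (3).* Comparison of volumes shows that initially $\mathcal N\le3^\nu\det(I+\Gamma)^{1/2}\le3^\nu e^\Delta$. It also shows that a sweep of type (a) multiplies $\mathcal N$ by at most $5^\nu$. There are at most $J=\lceil\log_2(1/\varepsilon)\rceil$ such sweeps, and $\mathcal N\ge1$ by (1). So the number of calls is at most

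$$100\nu\left(J+\frac{\nu\log3+\Delta+J\nu\log5}{5\nu}\right)\le310\,nJ+20\Delta.\qquad∎$$

We now come to the main result.

**Theorem 3.3.** *There are absolute constants $k_0$ and $c>0$ with the following property. Let $k$ be an integer with $k_0\le k<n$, let $0<\varepsilon\le10^{-4}$, and put $L=\log\frac1{\varepsilon\chi_k}$. Then*

$$N_{\rm ran}(A,\varepsilon)\ge ck\left(1+\frac L{\log k}\right),\qquad N_{\rm qu}(A,\varepsilon)\ge ck\left(1+\frac{\min\{L,k\}}{\log^2k}\right). \tag{3.4}$$

*Both bounds hold even for algorithms that are only required to solve (1.2) from projections onto $\Omega$. The bound $ck$ holds even if $\Omega$ is known to be an affine subspace.*

*Proof.* By (1.4), $\chi_k<1/k$. The proof has six steps:

(1) $A$ has a standard form on a subspace of dimension proportional to $k$;

(2) a random affine subspace forces $ck$ calls;

(3) rescaled copies of this problem can be nested in one convex function;

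(4) a projection onto the associated convex set costs four products;

(5) the randomized bound holds;

(6) the quantum bound holds.

*Proof of (1).* Every closed subspace of codimension less than $k$ contains vectors $x,y$ with $|x|=|y|=1$ and $\|x\|\|Ay\|\ge2/(3\chi_k)$. Give their span the inner product $[\cdot,\cdot]$, and consider on it the functionals

$$z\mapsto\langle z,x\rangle/\|x\|,\qquad z\mapsto\langle Az,Ay\rangle/\|Ay\|.$$

Their norms are at least $\|x\|$ and $\|Ay\|$. After a change of sign, their representing vectors form an angle of at most $\pi/2$. The bisector $z$ with $|z|=1$ satisfies $\|z\|\ge\|x\|/\sqrt2$ and $\|Az\|\ge\|Ay\|/\sqrt2$. Hence

$$\langle Az,z\rangle\le3\chi_k\|z\|\|Az\|. \tag{3.5}$$

Let $m=\lfloor k/16\rfloor$. Choose successively $4m$ vectors with $\|z\|=1$ that satisfy (3.5) and whose planes $\operatorname{span}\{z,Az\}$ are mutually orthogonal. This is possible because each earlier plane imposes four linear conditions. By the Cauchy–Schwarz inequality, every linear combination of these vectors satisfies (3.5).

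Order the vectors by $\|Az\|$, and pair the lower half with the upper half. In each pair, take a unit combination for which $\|Az\|$ equals a fixed median. Multiplying $A$ by a positive constant changes neither $\chi_k$ nor (1.2), and it only rescales $r$. So we may assume that the median is $1$. Repeat the pairing with the quantity $\langle Az,z\rangle$. We obtain $m$ vectors with mutually orthogonal planes and

$$\|z\|=\|Az\|=1,\qquad\langle Az,z\rangle=\vartheta,$$

for a common $\vartheta\in(0,3\chi_k]$.

In each plane, use the orthonormal basis obtained by normalizing $z+Az$ and $z-Az$. In this basis $A(1,\omega)=(1,-\omega)$, where

$$\omega=\sqrt{\frac{1-\vartheta}{1+\vartheta}}\in[1-3/k,\,1).$$

Let $K=1$, except in step (6), where $K=\lceil60\log k\rceil$. Let $d$ be the largest even integer not exceeding $k/(10^7K)$. We take $k_0$ so large that $d\ge\max\{K,100\}$. Then $Kd$ of the planes span a subspace $H_0=\mathbb R^{Kd}\times\mathbb R^{Kd}$ in which

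$$A(\xi,\omega\xi)=(\xi,-\omega\xi),\qquad|(\xi,\omega\xi)|^2=(1-\omega^2)\|\xi\|^2=\vartheta\|(\xi,\omega\xi)\|^2. \tag{3.6}$$

Two further planes supply vectors $e_1,e_2$ with $|e_1|=|e_2|=1$ such that $H_0$, $\operatorname{span}\{e_1,Ae_1\}$, and $\operatorname{span}\{e_2,Ae_2\}$ are mutually orthogonal.

*Proof of (2).* Take $O$, $b$, $\xi$, and $W$ as in Lemma 2.5, with $K=1$ and $\delta=1-\omega$. Put

$$y_0=-A^{-1}(b,0),\qquad\Omega=y_0+(b,0)+\{(Ou,u):u\in\mathbb R^d\}.$$

Since $\xi-b=\omega O\xi$, the point $x^*=y_0+(\xi,\omega\xi)$ lies in $\Omega$. Moreover, $Ax^*=(\omega O\xi,-\omega\xi)$ is normal to $\Omega$, so $x^*$ solves (1.2). The orthogonal projection of $H_0$ onto $\{(Ou,u)\}$ is

$$\Pi(u,u')=\tfrac12(u+Ou',\ u'+O^{\mathsf T}u). \tag{3.7}$$

Thus a call to $P_\Omega$ costs two products.

Let $r=2\cdot10^4W\sqrt{1-\omega^2}$. The promise holds with probability at least $0.96$. Given the output $y$, let $(\hat\xi,\omega\hat\xi)$ be the $[\cdot,\cdot]$-orthogonal projection of $y-y_0$ onto $\{(u,\omega u)\}$. For a correct algorithm, (3.6) gives $\|\hat\xi-\xi\|\le2W$ with probability at least $\frac23\cdot0.96>0.54$. Lemmas 2.4 and 2.5 force $4N\ge d\ge ck$, for quantum as well as randomized algorithms.

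This proves (3.4) when $L<100\log k$. From now on, assume that $L\ge100\log k$.

*Proof of (3).* We use the idea of nesting rescaled hard instances from [9]. Put

$$\delta=\frac1{2\cdot10^5d},\qquad\gamma=\frac{1-\delta}\omega,\qquad\eta=\frac{1-\gamma}{1+\gamma}.$$

Since $1-\omega\le\delta/2$, we have $1/k\le\delta/4\le\eta\le\delta$.

Let $J$ be an integer with $1\le J\le L/(28\log k)$. Let $O_1,\dots,O_J$ be independent copies of $O$, and let $\Pi_l$ be the corresponding projections (3.7). Put $\xi_l=(I-\gamma\omega O_l)^{-1}b$. Note that $\|b\|\le\eta^{-1}$ and $\|\xi_l\|\le\eta^{-2}$.

On $H_0$ define

$$q_l(u)=\frac\eta2\|\Pi_lu\|^2+\frac1{2\eta}\|u-\Pi_lu\|^2,$$

$$g_l(u)=\max\Big\{2\|u\|,\ 1+\min_w\big(q_l(w)+\|u-w\|\big)\Big\}.$$

The function $g_l$ is convex. It is a function of $\|\Pi_lu\|$ and $\|u-\Pi_lu\|$, and this function of two variables does not depend on $O_l$. The inner minimum lies between $0$ and $\|u\|$, and it equals $q_l(u)$ when $\|\nabla q_l(u)\|\le1$. Hence $g_l(u)\le1+2\|u\|$ everywhere, and

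$$g_l(u)=2\|u\|\ \text{ if }\|u\|\ge1,\qquad g_l(u)=1+q_l(u)\ \text{ if }\|u\|\le\eta. \tag{3.8}$$

The vectors $u=(\xi_l-b,\omega\xi_l)$ and $u'=(b-\xi_l,\omega\xi_l)$ satisfy $u-u'=\gamma(2\Pi_l-I)(u+u')$. Applying $\Pi_l$ and $I-\Pi_l$ to this identity gives

$$\nabla q_l(\xi_l-b,\omega\xi_l)=(b-\xi_l,\omega\xi_l). \tag{3.9}$$

Set $s_l=\eta^{7l}$, $\sigma_l=\eta^4s_l$, and $\rho_l=8s_l/\eta$. Start with $x_0=0$ and $\varphi_0(x)=\|x\|^2/2$. For $1\le l\le J$, define

$$x_l=x_{l-1}+\sigma_l(\xi_l,\omega\xi_l),\qquad a_l=x_{l-1}+\sigma_l(b,0),$$

$$G_l(x)=F_{l-1}(x)-\sigma_l\langle(b,0),x-x_{l-1}\rangle+\frac{6s_l^2}\eta+s_l^2\,g_l\Big(\frac{x-a_l}{s_l}\Big),$$

$$\varphi_l=\max\{\varphi_{l-1},G_l\},$$

where $F_l$ denotes the affine function $F_l(x)=\varphi_l(x_l)-\langle Ax_l,x-x_l\rangle$.

Let $B_l\subset H_0$ be the closed ball with center $x_l$ and radius $\rho_{l+1}$. The bounds on $b$ and $\xi_l$ give

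$$\|a_l-x_{l-1}\|=\sigma_l\|b\|\le s_l,\qquad B_l\subset\{x:\|x-a_l\|\le\eta s_l\}\subset B_{l-1}.$$

We claim that

$$\varphi_l=G_l\ \text{ on }\{x:\|x-a_l\|\le2s_l\},\qquad \varphi_l=\varphi_{l-1}\ \text{ outside }B_{l-1}, \tag{3.10}$$

$$\frac\eta2\|x-x_l\|^2\le\varphi_l(x)-F_l(x)\le\frac1{2\eta}\|x-x_l\|^2\quad\text{on }B_l. \tag{3.11}$$

Inequality (3.11) holds for $l=0$. Assume it for $l-1$, and write $t=\|x-x_{l-1}\|$. If $\|x-a_l\|\le2s_l$, then $t\le3s_l\le\rho_l$, and

$$G_l(x)-F_{l-1}(x)\ge\frac{6s_l^2}\eta-3s_l^2\ge\frac{9s_l^2}{2\eta}\ge\varphi_{l-1}(x)-F_{l-1}(x).$$

If $t\ge\rho_l$, convexity and (3.11) give $\varphi_{l-1}(x)-F_{l-1}(x)\ge\eta\rho_lt/2=4s_lt$. On the other hand,

$$G_l(x)-F_{l-1}(x)\le3s_lt+\frac{6s_l^2}\eta+3s_l^2\le3s_lt+s_l\rho_l\le4s_lt.$$

This proves (3.10).

By (3.8), on $B_l$ the function $\varphi_l$ is the sum of $q_l(x-a_l)$ and an affine function. By (3.6) and (3.9),

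$$\nabla\varphi_l(x_l)=-Ax_{l-1}-\sigma_l(b,0)+\sigma_l(b-\xi_l,\omega\xi_l)=-Ax_l.$$

Thus $\varphi_l(x)-F_l(x)=q_l(x-x_l)$ on $B_l$, which proves (3.11).

*Proof of (4).* Put $s=s_{J+1}$ and $r=\sqrt\vartheta+s$. Our assumptions on $J$ and $L$ give

$$s\ge k^{-7}e^{-L/4}\ge1000\sqrt3\,e^{-L/2}\ge1000\,\varepsilon\sqrt\vartheta. \tag{3.12}$$

Let $\zeta$ be uniform on $[-s,s]$ and independent of the matrices. We hide it in the innermost ball by setting

$$\Phi(x,\theta)=\max\{\varphi_J(x),\ F_J(x)+2s^2-\zeta\theta\},\qquad x\in H_0,\ \theta\in[-s,s].$$

Outside $B_J$ we have $\varphi_J-F_J\ge\eta\rho_{J+1}^2/2\ge3s^2$. Together with (3.10), this gives, for every $l\le J$,

$$\Phi\ge\varphi_l,\qquad\Phi(x,\theta)=\varphi_l(x)\ \text{ if }x\notin B_l. \tag{3.13}$$

For a large number $\Lambda$ and a continuous convex function $\psi$ of $(x,\theta)$, or of $x$ alone, define the closed convex set

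$$\Omega(\psi)=\{x+\theta e_1+te_2:\ x\in H_0,\ \theta\in[-s,s],\ t\ge\Lambda+\psi(x,\theta)/\Lambda\}.$$

The hard instance is $\Omega(\Phi)$, with starting point $y_0=\Lambda e_2$ and radius $r$.

*The solution reveals $\zeta$.* Let $w=x_J+\zeta e_1+\Lambda e_2$ and $\tilde w=w+\Lambda^{-1}\Phi(x_J,\zeta)e_2\in\Omega(\Phi)$. The second term in the definition of $\Phi$ attains the maximum at $(x_J,\zeta)$. Hence every $u=x+\theta e_1+te_2\in\Omega(\Phi)$ satisfies

$$\langle Aw,u-\tilde w\rangle\ge\langle Ax_J,x-x_J\rangle+\zeta(\theta-\zeta)+\Phi(x,\theta)-\Phi(x_J,\zeta)\ge0.$$

Take $u=x^*$ and add $\langle Ax^*,\tilde w-x^*\rangle\ge0$. We get $|x^*-\tilde w|^2\le\langle A(w-\tilde w),x^*-\tilde w\rangle$, and so $\|x^*-\tilde w\|\le\kappa\|w-\tilde w\|$.

The number $\Phi(x_J,\zeta)$ is bounded independently of the random data and of $\Lambda$. We can therefore fix $\Lambda$ so large that $|x^*-w|\le\varepsilon\sqrt\vartheta$ always holds. Since $\|x_J\|\le\rho_1\le1/2$, the promise $|x^*-y_0|\le r$ follows from (3.6).

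A correct output $y$ satisfies $|y-w|\le2\varepsilon r$, so $[y,e_1]$ is within $2\varepsilon r$ of $\zeta$. By (3.12), $2\varepsilon r/s<0.01$. Therefore

$$\text{an output independent of }\zeta\text{ is correct with probability at most }0.01. \tag{3.14}$$

*Projections are cheap.* Call the $H_0$-component of a point its *base*. We use two facts about projections.

- (F1) If $\psi\le\psi'$, with equality at the base of $P_{\Omega(\psi)}z$, then $P_{\Omega(\psi')}z=P_{\Omega(\psi)}z$.
- (F2) The same conclusion holds, without $\psi\le\psi'$, if $\psi=\psi'$ in a neighborhood of that base.

The first holds because the projection onto the larger set lies in the smaller one. The second holds because a local solution of a convex problem is global.

We claim that, given $O_1,\dots,O_{l-1}$, the point $P_{\Omega(\varphi_l)}z$ can be computed with four products with $O_l$. Let $G_l^0$ be $G_l$ with $g_l$ replaced by $2\|\cdot\|$. First project $z$ onto $\Omega(\max\{\varphi_{l-1},G_l^0\})$, which does not involve $O_l$.

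If the base of this projection has distance at least $s_l$ from $a_l$, we are done by (3.8) and (F1). Otherwise, (F2) shows that the base of $P_{\Omega(\varphi_l)}z$ has distance at most $s_l$ from $a_l$. Then (3.10) and (F2) give $P_{\Omega(\varphi_l)}z=P_{\Omega(G_l)}z$.

To compute the latter, write its base as $a_l+u$ and eliminate $\theta$ and $t$. The remaining objective is strictly convex. It depends only on $\|\Pi_lu\|$, $\|u-\Pi_lu\|$, and the inner products of $u$ with two known vectors. These are $v_1$, the base of $z$ minus $a_l$, and $v_2=-Ax_{l-1}-\sigma_l(b,0)$. The objective is invariant under reflection in the subspace

$$\operatorname{span}\{v_1,v_2,\Pi_lv_1,\Pi_lv_2\},$$

so its minimizer lies in that subspace. There $\Pi_l$ is determined by $\Pi_lv_1$ and $\Pi_lv_2$, which cost four products. This proves the claim.

Say that a point *hits level $l$* if its base lies in $B_l$. If $P_{\Omega(\varphi_l)}z$ does not hit level $l$, then by (3.10), (3.13), and (F1) it is also the projection of $z$ onto $\Omega(\Phi)$ and onto each $\Omega(\varphi_{l'})$ with $l'>l$.

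To a point with base $x$, associate the *candidate* $\hat\xi$ given by the first component of $(x-x_{l-1})/\sigma_l$. If the point hits level $l$, then

$$\|\hat\xi-\xi_l\|\le\rho_{l+1}/\sigma_l=8\eta^2\le\delta. \tag{3.15}$$

*Proof of (5).* Let $K=1$, $T=\lfloor d/8\rfloor$, and $J=\lfloor L/(28\log k)\rfloor$. Suppose that a randomized algorithm makes $N\le TJ/10$ calls, and fix its seed.

Run the algorithm against $\Omega(\varphi_l)$. Let $\tau_l$ be the first time at which an answer hits level $l$, or $\infty$ if there is none. Put $\tau_0=1$. Before time $\tau_{l-1}$, the runs against $\Omega(\varphi_{l-1})$ and $\Omega(\varphi_l)$ coincide. Since $B_l\subset B_{l-1}$, we have $\tau_l\ge\tau_{l-1}$.

Condition on $O_1,\dots,O_{l-1}$. These determine $\tau_{l-1}$ and the history before it. If $\tau_{l-1}$ is finite, the next $T$ answers, or all remaining answers if there are fewer, cost at most $4T$ products with $O_l$. With $T$ more products we can select, among their candidates, one that minimizes $\|(I-\gamma\omega O_l)\hat\xi-b\|$. The selected candidate is blind, because $5T<d$.

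If one of these answers hits level $l$, the minimal residual is at most $2\delta$ by (3.15). The selected candidate is then within distance $2\le2W$ of $\xi_l$. Lemma 2.5 yields

$$\mathbb P(\tau_l<\tau_{l-1}+T)\le0.54.$$

If $\tau_J\le N$, this event occurs for at least $0.9J$ values of $l$. By Markov's inequality, $\mathbb P(\tau_J\le N)\le0.6$.

If $\tau_J=\infty$, the true run equals the run against $\Omega(\varphi_J)$, which is independent of $\zeta$. By (3.14), the probability of success is at most $0.61<2/3$, for every seed. A correct algorithm therefore needs more than $TJ/10\ge ckL/\log k$ calls.

*Proof of (6).* We use the hybrid argument of [22], applied level by level as in [11]. Let

$$K=\lceil60\log k\rceil,\qquad T=\lfloor d/8\rfloor,\qquad J=\min\{\lfloor L/(28\log k)\rfloor,\,k\}.$$

Suppose that a quantum algorithm makes $N\le TJ\le k^2$ calls, and fix its seed. In the *hybrid run*, the calls numbered $(l-1)T+1,\dots,lT$ are answered by $P_{\Omega(\varphi_l)}$. This run is independent of $\zeta$.

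Consider a call $t$ in the $l$th group. Let $\Psi_t$ be the component of the hybrid state, just before this call, on the configurations whose answer hits level $l$. Condition on $O_1,\dots,O_{l-1}$. The state was prepared with at most $T-1$ calls that involve $O_l$.

Measure the state, compute the answer to the measured query, and form its candidate. Since $8(T-1)+4<d$, this candidate is blind by Lemma 2.4. Lemma 2.5 and (3.15) give

$$\mathbb E\|\Psi_t\|^2\le2e^{-K/12}\le2k^{-5}.$$

On all other configurations, the hybrid call agrees with the true call. By telescoping, the final states of the two runs differ in norm by at most $2\sum_t\|\Psi_t\|$. Minkowski's inequality and (3.14) show that the probability $p$ of success satisfies

$$\sqrt p\le0.1+2N\sqrt{2k^{-5}}\le0.1+3k^{-1/2}<\sqrt{2/3}.$$

A correct algorithm therefore needs more than $TJ\ge ck\min\{L,k\}/\log^2k$ calls. Together with step (2), steps (5) and (6) prove (3.4). ∎

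**Corollary 3.4.** *Suppose that $n>k_0$ and $0<\varepsilon\le10^{-4}$. Put $E=n\log(1/\varepsilon)+\Delta$. Then*

$$cn\le N_{\rm qu}\le N_{\rm ran}\le N_{\rm det}\le c'E,$$

*and the following hold.*

1. *$E\le c'(N_{\rm ran}\log^2n+\log\kappa)$. If $\varepsilon\le1/\kappa$, then $E\le c'N_{\rm ran}\log n$.*
2. *If $\varepsilon\ge e^{-n}$, then $E\le c'(N_{\rm qu}\log^3n+\log^2\kappa)$. If $e^{-n}\le\varepsilon\le1/\kappa$, then $E\le c'N_{\rm qu}\log^2n$.*

*Proof.* The first chain of inequalities follows from Theorems 3.2 and 3.3. Taking $k=n-1$ in (3.4) bounds $n\log(1/\varepsilon)$ by $c'N_{\rm ran}\log n$. If $\varepsilon\ge e^{-n}$, it also bounds it by $c'N_{\rm qu}\log^2n$. When $\varepsilon\le1/\kappa$ we have $\Delta\le n\log(1/\varepsilon)$, which settles that case.

In general, (3.4) gives $\log(1/\chi_k)\le c'N_{\rm ran}(\log n)/k$ for $k_0\le k<n$. Sum over these $k$, and bound each remaining term of $\Delta$ by $\log\kappa$. This proves (1).

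Since $\log(1/\chi_k)\le\log\kappa$, (3.4) also gives $\log(1/\chi_k)\le c'N_{\rm qu}(\log^2n)/k$ for $\max\{k_0,\log\kappa\}\le k<n$. As $\kappa\ge n-1$, the remaining terms of $\Delta$ total at most $c'\log^2\kappa$. This proves (2). ∎

**Example 3.5.** Fix $D\ge1$. Let $A$ be the standard finite-difference matrix of the negative Dirichlet Laplacian on the unit cube of $\mathbb R^D$, with small mesh size $h$. Its $j$th eigenvalue has order $j^{2/D}$, so $\chi_j$ has order $hj^{1/D}$ for $j$ up to half the number of grid points. It follows that $n$ has order $h^{-D/(D+1)}$ and that

$$\Delta\le\sum_{j<n}\Big(\frac1D\log\frac nj+O(1)\Big)=O(n).$$

For each fixed $\varepsilon\le10^{-4}$, solving (1.2) over an arbitrary closed convex set therefore takes

$$\Theta\big(h^{-D/(D+1)}\big)$$

projections in the worst case, for deterministic, randomized, and quantum algorithms alike. The constants depend only on $D$ and $\varepsilon$. The classical Douglas–Rachford bound for the same operator has order $h^{-1}$.
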